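# Optimal simultaneous false discovery proportion bounds via knockoffs and deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how tight simultaneous false discovery proportion (FDP) bounds can be when the covariate distribution is known and the response is arbitrary. We first construct a bound that deconvolves knockoff scores and is valid in finite samples and in any dimension. On $M$ sets of size $s$, it converges to the true FDP once the standardized effects $\mu$ satisfy $\mu^2\log(1+s/\log(2M))\to\infty$. This condition is necessary in the minimax sense, and we find the sharp constant at the boundary. Next, for a dense linear model with $n=p^\gamma$ observations, $1/2<\gamma<1$, we determine the best possible bound and show that our method attains it. In particular, a positive fraction of the $p\gg n$ variables can be certified as non-null. Finally, we prove that methods relying only on the coin-flip property or on conditional randomization cannot be consistent in general for bounded effects, whichever local tests they use.

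## 1 Introduction

### 1.1 Simultaneous inference framework

Let $\mathcal N\subseteq[p]$ index the true null hypotheses, and let $\mathrm{FDP}(R)=|R\cap\mathcal N|/\max\{1,|R|\}$. A data-dependent function $\overline{\mathrm{FDP}}$ is a simultaneous FDP bound if
$$
\mathbb P\big(\mathrm{FDP}(R)\le\overline{\mathrm{FDP}}(R)\text{ for all }R\subseteq[p]\big)\ge1-\alpha. \tag{1}
$$
We say that it *certifies* $|R|(1-\overline{\mathrm{FDP}}(R))$ true discoveries in $R$, and that it is *asymptotically exact* on $R$ if $\overline{\mathrm{FDP}}(R)\le\mathrm{FDP}(R)+o_P(1)$.

Such bounds can be obtained from closed testing (Goeman and Solari, 2011) or from families of reference sets (Blanchard et al., 2020). Every admissible bound is a closed testing procedure (Goeman et al., 2021). Admissibility, however, does not tell us how close to the true FDP a bound can be.

### 1.2 Knockoff framework

Knockoff methods (Barber and Candès, 2015; Candès et al., 2018) produce statistics whose null signs are independent fair coins. Katsevich and Ramdas (2020) turned this coin-flip property into a simultaneous FDP bound. Li, Maathuis and Goeman (2022) improved that bound uniformly and embedded it in closed testing. They found little room for further uniform improvement, noted that their local tests have no power on small sets, and asked for optimal data-dependent local tests. We address the question behind this one: how much of the gap between the bound and the true FDP is unavoidable?

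Procedures that use only null distributions face an identifiability barrier (Genovese and Wasserman, 2004). For independent Gaussian statistics, deconvolution removes it (Jin, 2008). In that model, Carpentier and Verzelen (2019) found the minimax rates for counting non-zero means, including the scale $1/\sqrt{\log p}$. Brennan et al. (2020) and Ignatiadis and Wager (2022) optimize over confidence sets of effect distributions, as we will.

In linear models, aggregate features of the coefficients can be estimated with $n\ll p$ (Kong and Valiant, 2018). Fan et al. (2026) do this for the moments of the coefficient distribution, and theirs is the closest work to Section 4.2. Related moment and Fourier methods are used in genetics (O'Connor et al., 2019; O'Connor, 2021).

Deconvolution methods need the noise distribution of the *non-null* statistics, and some control of their dependence. With an arbitrary response, neither is given. Our starting point is that knockoffs supply enough of both.

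### 1.3 Outline of the paper and our contributions

In Section 3 we construct a bound that satisfies (1) for every conditional law of the response (Theorem 1), and we control its distance from the true FDP (Theorem 2).

In Section 4 we prove that it is optimal in two regimes, even among procedures that need only be valid in a Gaussian linear model.

- For $M$ sets of size $s\gg\log(2M)$ and standardized effects of at least $\mu$, the minimax fraction of non-nulls that can be certified is asymptotically
$$\tanh^2\Big(\tfrac{\mu}{2}\sqrt{\log(s/\log(2M))}\Big)$$
(Theorem 3). To our knowledge, the constant and the dependence on $M$ are new even for independent Gaussian statistics.
- For $n=p^\gamma$, the best possible bound for the set of all variables is a step function of $\gamma$. Its values are Christoffel numbers of the coefficient distribution (Theorem 4).

In Section 5 we show that the bounds of Katsevich and Ramdas and of Li et al. are asymptotically trivial in the second regime. We also prove a limitation shared by all coin-flip and conditional randomization methods (Theorem 5). Section 6 is a discussion, and the longer proofs are in the supplementary material.

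## 2 Preliminaries

Throughout, $\alpha\in(0,1/2)$ is fixed, $\mathrm i$ is the imaginary unit, and $\varphi_\nu(\xi)=\int e^{\mathrm i\xi u}\nu(du)$.

### 2.1 Knockoff scores

We observe $n\ge2$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ has a known law $P_X$. Variable $j$ is null if $Y\perp X_j\mid X_{-j}$. A knockoff $\tilde X$ is generated from $X$ alone, such that swapping any coordinates between $X$ and $\tilde X$ preserves the law of $(X,\tilde X)$. Swapping a null coordinate also preserves the law of $(X,\tilde X,Y)$ (Candès et al., 2018).

**Definition 1.** A function $Z\in\mathbb R^p$ of $(X,\tilde X,Y)$ is a *score with constant $B$* if, for every conditional law of $Y$ given $X$,

- (S1) $\mathbb EZ_j=0$ for all $j\in\mathcal N$;
- (S2) $\mathbb E\cosh(v^\top Z)\le\exp(B^2\|v\|^2/2)$ for all $v\in\mathbb R^p$.

**Lemma 1.** *Let $X^\circ$ be the list of unordered pairs $\{X_j,\tilde X_j\}$. For any functions with $|a_j|\le B$ and $|r|\le1$,*
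$$Z_j=\operatorname{sign}(X_j-\tilde X_j)\,a_j(X^\circ)\,r(X^\circ,Y),\qquad j\in[p],$$
*is a score with constant $B$.*

*Proof.* Swapping coordinate $j$ changes the sign of $Z_j$, which gives (S1). Since $\cosh(rt)\le\cosh t$, it suffices to prove (S2) for $r=1$. Given $X^\circ$, the non-zero signs are independent fair coins. The conditional expectation is therefore at most $\prod_j\cosh(Bv_j)\le\exp(B^2\|v\|^2/2)$. ∎

Condition (S2) records what the coin-flip property discards: as long as we do not condition on $Y$, the non-null coins are fair too. The simplest example is the *sign score*
$$
Z_j=\tfrac12\operatorname{sign}(X_j-\tilde X_j)\operatorname{sign}(Y). \tag{2}
$$

For statements about power, we will often use the model
$$
X\sim N(0,\Sigma),\qquad Y\mid X\sim N(X^\top\beta,1), \tag{3}
$$
where $\Sigma$ is a correlation matrix with eigenvalues in $[1/C_0,C_0]$ for a fixed $C_0$. We take Gaussian knockoffs with $\operatorname{Cov}(X,\tilde X)=\Sigma-I/C_0$. By the arcsine formula for Gaussian signs, the sign score has
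$$
\mathbb EZ_j=\frac1\pi\arcsin\frac{\beta_j}{\sqrt{2C_0\operatorname{Var}Y}}. \tag{4}
$$

### 2.2 Unbiased estimation of Fourier modes

Let $m=n-n^{2/3}$, draw $n'\sim\mathrm{Poisson}(m)$ independently of the data, and let $Z_i=(Z_{ij})_{j\in[p]}$ be the score of observation $i$. We call $\theta_j=\sqrt m\,\mathbb EZ_j$ the *effect* of variable $j$. If we imagine the sample extended indefinitely, then
$$
\mathbb E\prod_{i\le n'}\big(1+\mathrm i\xi Z_{ij}/\sqrt m\big)=e^{\mathrm i\xi\theta_j}.
$$
This is the Poisson estimator of an exponential (see, e.g., Beskos et al., 2006). It removes the noise without requiring its distribution.

We will report a non-trivial bound only on the observable event
$$
\mathcal E=\Big\{n'\le n,\ \max_j\sum_{i\le n'}Z_{ij}^2\le m\Big\}.
$$
For the sign score, $\mathbb P(\mathcal E)\to1$ as $n\to\infty$, whatever $p$ is.

## 3 Simultaneous FDP bounds via knockoffs and deconvolution

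### 3.1 The bound and its validity

Fix weights $w(R)\ge0$ on the non-empty subsets of $[p]$, with sum at most one. Let
$$
L_R=\log\frac{2}{\alpha w(R)},\qquad \omega_R=\sqrt{\log(1+|R|/L_R)}.
$$
The weights and the score may be learned from independent training data.

Let $G_R$ be the empirical distribution of $(\theta_j)_{j\in R}$. We estimate $\varphi_{G_R}$ by
$$
\hat\varphi_R(\xi)=\frac1{|R|}\sum_{j\in R}\prod_{i\le n'}\big(1+\mathrm i\xi Z_{ij}/\sqrt m\big),
$$
and we measure the error by
$$
\|f\|_R=\int_0^{\omega_R}\frac{|f(\xi)|}{\xi e^{\xi^2/2}}\,\frac{d\xi}{2\sqrt{\omega_R\xi}}.
$$
The $|R|$ products are dependent, in a way that varies with the unknown law of the response. Nevertheless, their average concentrates at the rate that independence would give.

**Lemma 2.** *If $L_R\le m$ and $t\ge1$, then*
$$
\mathbb P\Big(\mathcal E\text{ and }\|\hat\varphi_R-\varphi_{G_R}\|_R>4tB\sqrt{L_R/|R|}\Big)\le2e^{-tL_R}.
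$$

Our bound is the largest atom at zero that is compatible with the data:
$$
\overline{\mathrm{FDP}}^{\,\mathrm{KD}}(R)=\sup\Big\{\nu(\{0\}):\ \|\hat\varphi_R-\varphi_\nu\|_R\le4B\sqrt{L_R/|R|}\Big\}. \tag{5}
$$
Here $\nu$ ranges over probability measures on $\mathbb R$, and $\sup\emptyset=0$. If $\mathcal E$ fails or $L_R>m$, we set the bound to one.

**Theorem 1.** *For every $n$, $p$, $P_X$ and every conditional law of $Y$ given $X$, the bound $\overline{\mathrm{FDP}}^{\,\mathrm{KD}}$ satisfies (1).*

*Proof.* By (S1), $G_R(\{0\})\ge\mathrm{FDP}(R)$. So the bound can fail at $R$ only if $\mathcal E$ holds, $L_R\le m$, and $G_R$ violates the constraint in (5). By Lemma 2, this has probability at most $\alpha w(R)$. Now sum over $R$. ∎

### 3.2 Asymptotic exactness

A *kernel of bandwidth $b$* is a function $K\ge0$ with $K(0)=1$ and $K(u)=\int_{-b}^be^{\mathrm i\xi u}\kappa(\xi)\,d\xi$ for a bounded $\kappa$. The convex program (5) does as well as the best kernel for the unknown effects.

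**Theorem 2.** *Let $t\ge1$. With probability at least $\mathbb P(\mathcal E)-\alpha2^{1-t}$, the following hold for all $R$ with $L_R\le m$.*

*(a) For every kernel of bandwidth $b\le\omega_R$,*
$$
\overline{\mathrm{FDP}}^{\,\mathrm{KD}}(R)\le\frac1{|R|}\sum_{j\in R}K(\theta_j)+32tB\,\|\kappa\|_\infty\,b\,e^{b^2/2}\sqrt{\frac{b\,\omega_RL_R}{|R|}}.
$$

*(b) For every $\varepsilon\in(0,1/2]$,*
$$
\overline{\mathrm{FDP}}^{\,\mathrm{KD}}(R)\le\mathrm{FDP}(R)+\frac1{|R|}\sum_{j\in R\setminus\mathcal N}\min\Big\{1,\frac4{(\varepsilon\omega_R\theta_j)^2}\Big\}+32tB\sqrt\varepsilon.
$$

*(c) If $\omega_R\ge1$, then for every $\tau>0$ and every real polynomial $Q$ of degree at most $d$ with $Q(0)=1$,*
$$
\overline{\mathrm{FDP}}^{\,\mathrm{KD}}(R)\le\frac1{|R|}\sum_{j\in R}Q(\theta_j/\tau)^2+C_Q\,tB\,(1+\tau^{-2d})\sqrt{\frac{\omega_RL_R}{|R|}},
$$
*where $C_Q$ depends only on $Q$.*

Suppose that $B$ is bounded and $\mathbb P(\mathcal E)\to1$. By (b), the bound is asymptotically exact on every $R$ with $L_R\le m$ whose non-nulls, up to $o(|R|)$ exceptions, uniformly satisfy
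$$
\theta_j^2\log(1+|R|/L_R)\to\infty. \tag{6}
$$

As a default, put half of the weight uniformly on a family $\mathcal F$ of $M$ sets of interest. These could be pathways, or the top lists of a ranking learned on training data. Spread the other half as $1/\{2p\binom p{|R|}\}$ over all sets. Condition (6) then covers two quite different situations.

- For an arbitrary set chosen post hoc, $\theta_j^2\gg\log(ep/|R|)$ suffices. This includes singletons, so small sets are no longer out of reach.
- For $R\in\mathcal F$ with $\log M\le|R|^{1-c}$ for some $c>0$, it suffices that $\theta_j^2\gg1/\log|R|$. The effects may thus tend to zero.

## 4 Optimality

### 4.1 The price of simultaneity

Consider model (3) with $\Sigma=I$ and $p=o(n)$. Let $s\to\infty$, $M\ge1$ and $\mu>0$ be sequences, and put
$$L=\log(2M/\alpha),\qquad \omega^2=\log(1+s/L).$$
In this subsection, a *family* consists of at most $M$ subsets of $[p]$ of size $s$. A set $R$ is *$\mu$-separated* if each $j\in R$ has $\beta_j=0$ or $|\beta_j|\ge\mu/\sqrt n$. We evaluate power on $\mathcal B=\{\beta:\|\beta\|^4\le p/n\}$, where $\sqrt n\beta_j$ is asymptotically the mean of the $j$-th $z$-statistic.

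**Theorem 3.** *Suppose that $\omega\to\infty$ and $\mu\omega\to c\in(0,\infty)$, and let $\varepsilon>0$.*

*(a) There is a score with the following property. For any family $\mathcal F$, weights $w=1/M$ on $\mathcal F$, and any $\beta\in\mathcal B$, with probability tending to one all $\mu$-separated $R\in\mathcal F$ satisfy*
$$
1-\overline{\mathrm{FDP}}^{\,\mathrm{KD}}(R)\ge\tanh^2(c/2)\,\{1-\mathrm{FDP}(R)\}-\varepsilon.
$$

*(b) If $p\ge sL$, there is a family $\mathcal F$ with the following property. For every bound satisfying (1) in model (3), there are $\beta\in\mathcal B$ and a $\mu$-separated $R\in\mathcal F$ with $\mathrm{FDP}(R)=0$ such that*
$$
\mathbb P\big(1-\overline{\mathrm{FDP}}(R)\le\tanh^2(c/2)+\varepsilon\big)\ge1-\alpha-o(1).
$$

The next result covers exponentially large families.

**Proposition 1.** *If $\omega$ and $\mu\omega$ are bounded, there are $\varepsilon>0$, sequences $p=o(n)$, and a family for which the conclusion of Theorem 3(b) holds with $1-\varepsilon$ in place of $\tanh^2(c/2)+\varepsilon$.*

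By passing to subsequences, we see that condition (6) cannot be weakened in any regime with $s\to\infty$.

### 4.2 Certifying more true discoveries than observations

We now turn to the polygenic regime. In model (3), let $\beta_j=U_j/\sqrt p$, where the $U_j$ are drawn independently from a fixed compactly supported distribution $\Pi$. Then $\mathrm{FDP}([p])\to\Pi(\{0\})$. When $n\ll p$, every individual effect tends to zero.

The Christoffel numbers of $\Pi$ at zero are
$$
\lambda_d(\Pi)=\min\Big\{\int Q^2\,d\Pi:\ \deg Q\le d,\ Q(0)=1\Big\}.
$$
They decrease to $\Pi(\{0\})$, as one sees by taking powers of $1-u^2/a^2$ with $a$ large.

**Theorem 4.** *Let $n=\lfloor p^\gamma\rfloor$, where $1-\frac1{2d}<\gamma<1-\frac1{2d+2}$ for an integer $d\ge1$, and let $p\to\infty$.*

*(a) With the sign score and $w([p])\ge1/p$,*
$$\overline{\mathrm{FDP}}^{\,\mathrm{KD}}([p])\le\lambda_d(\Pi)+o_P(1).$$

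*(b) For every bound satisfying (1) in model (3) and every $\varepsilon>0$,*
$$\mathbb P\big(\overline{\mathrm{FDP}}([p])\ge\lambda_d(\Pi)-\varepsilon\big)\ge1-\alpha-o(1).$$

Thus one procedure is optimal for every $\Pi$, without knowing $\Pi$ or $d$. Its validity for arbitrary responses costs nothing in the limit.

For example, let $\Pi=\pi_0\delta_0+(1-\pi_0)(\delta_{-1}+\delta_1)/2$ with $\pi_0<1$. Then $\lambda_1=1$, while $Q(u)=1-u^2$ gives $\lambda_2=\pi_0$. For $\gamma<3/4$, no method can reliably certify a positive fraction of the non-nulls. For $\gamma>3/4$, the bound (5) certifies all but a vanishing fraction of them. So $n$ observations can certify $n^{4/3-\varepsilon}$ relevant variables, although none of them can be identified.

## 5 Comparison with bounds based on the coin-flip property

Li et al. (2022) compare three bounds: the interpolated bound of Katsevich and Ramdas (KR), their joint $k$-familywise error bound (KJI), and its closed testing improvement (KCT).

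**Proposition 2.** *In model (3), for any knockoff construction and any knockoff statistics, the expected number of true discoveries in $[p]$ certified by KR, KJI or KCT is at most $\sqrt n\|\beta\|_1+2\sqrt p$.*

In the setting of Theorem 4 this number is $O(\sqrt{np})=o(p)$, so all three FDP bounds for $[p]$ tend to one.

One might hope that other local tests would make such bounds exact. Write $(\mathbf X,\mathbf Y)$ for the data matrix and the response vector. We call a bound *conditionally valid* if, for every $I\subseteq[p]$, it satisfies (1) with $\mathcal N=I$ whenever the data have a density of the form $g(\mathbf X_{-I},\mathbf Y)$ with respect to $P_X^{\otimes n}\otimes\mathrm{Leb}$.

Under such a law, swapping columns in $I$ with their knockoffs preserves the distribution, and conditional randomization tests of subsets of $I$ are exact. Hence every method whose validity rests only on these facts is conditionally valid. This includes closed testing with data-dependent local tests and with sample splitting.

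**Theorem 5.** *In model (3) with $\Sigma=I$, let the $\beta_j$ be independent, equal to $0$ with fixed probability $\pi_0<1$, and equal to $\pm\mu/\sqrt n$ with probability $(1-\pi_0)/2$ each. Suppose that $\mu$ is bounded, $p\mu^2\to\infty$ and $p\mu^2=o(\sqrt n)$.*

*(a) For every $\varepsilon>0$, with probability at least $1-\alpha-o(1)$, a conditionally valid bound certifies at most*
$$(1+\varepsilon)(1-e^{-\mu^2/2})(1-\pi_0)p$$
*true discoveries in $[p]$.*

*(b) If $\mu\ge p^{-a}$ for some $a<1/8$, the bound of Theorem 4(a) is asymptotically exact on $[p]$.*

For constant $\mu$, conditionally valid bounds therefore miss a constant fraction of the non-nulls. For $\mu=p^{-a}$ with $0<a<1/8$, they fall short of (5) by a factor of order $p^{2a}$.

## 6 Discussion

We showed that the gap between knockoff-based bounds and the true FDP is not inherent in the model-X setting. It can be closed, down to the information-theoretic limits of Theorems 3 and 4, by using the independence of the observations and the known distribution of the non-null covariates.

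The bound (5) is not a uniform improvement of closed testing with knockoffs. Its constants are conservative, its advantage concerns large sets or strong individual effects, and we have not evaluated it numerically. It also counts only those non-nulls whose score has a non-zero mean. In practice one can split $\alpha$ between the two methods and report the smaller bound.

Two questions remain open. Theorem 5 assumes a weak total signal, and we do not know whether all conditionally valid bounds share its limitation in the regime of Theorem 4. It would also be useful to allow for an estimated $P_X$, in which case null effects are small rather than zero.

---

# Supplementary material

Sections A to D contain the proofs for Sections 3, 4.1, 4.2 and 5, respectively. We write $\phi_v$ for the $N(0,v)$ density and $\phi=\phi_1$. Constants $C$ may depend on fixed parameters, but not on $n$, $p$, $s$ or $M$.

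## A Proofs for Section 3

### A.1 Proof of Lemma 2

Extend the sample to an infinite one, and attach independent uniform times $T_i\in[0,1]$. Then $(T_i,Z_i)_{i\le n'}$ is a Poisson process with intensity $m\,dt\otimes P_Z$. Fix $\xi>0$ and a phase $\psi$, write $s=|R|$, and define
$$
A_j(u)=e^{\mathrm i\xi\theta_j(1-u)}\prod_{T_i\le u}\big(1+\mathrm i\xi Z_{ij}/\sqrt m\big),\qquad u\in[0,1].
$$
At time $T_i$ this process jumps by $\mathrm i\xi A_j(T_i-)Z_{ij}/\sqrt m$. Between jumps its derivative is $-\mathrm i\xi\sqrt m\,A_j\,\mathbb EZ_j$.

Define a predictable vector $h(u)\in\mathbb R^p$ by $h_j=0$ for $j\notin R$ and
$$
h_j(u)=\frac{\operatorname{Re}\{\mathrm ie^{\mathrm i\psi}A_j(u-)\}}{Be^{\xi^2/2}\sqrt{ms}}\ \mathbf 1\Big\{\max_l\sum_{T_i<u}Z_{il}^2\le m\Big\},\qquad j\in R.
$$
When the indicator is one, $|A_j(u-)|^2=\prod_{T_i<u}(1+\xi^2Z_{ij}^2/m)\le e^{\xi^2}$. Hence $\|h(u)\|^2\le1/(B^2m)$. Let
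$$
S=\sum_{i\le n'}h(T_i)^\top Z_i-m\int_0^1h(u)^\top\mathbb EZ\,du.
$$
On $\mathcal E$ the indicator is always one. Since $\sum_{j\in R}\{A_j(1)-A_j(0)\}=s(\hat\varphi_R-\varphi_{G_R})(\xi)$, we have on $\mathcal E$
$$
S=\frac{\sqrt s\,\operatorname{Re}\{e^{\mathrm i\psi}(\hat\varphi_R-\varphi_{G_R})(\xi)\}}{B\xi e^{\xi^2/2}}. \tag{7}
$$

We use the exponential supermartingale of a Poisson process (Brémaud, 1981). For predictable $f$ such that $e^f-1$ is integrable against the intensity, it gives
$$
\mathbb E\exp\Big\{\sum_if(T_i,Z_i)-m\int_0^1\!\!\int(e^{f(u,z)}-1)\,P_Z(dz)\,du\Big\}\le1.
$$
Take $f(u,z)=\lambda h(u)^\top z$. Since $e^x-1-x\le2(\cosh x-1)$, condition (S2) yields
$$
\mathbb Ee^{\lambda S}\le\exp\{2m(e^{\lambda^2/(2m)}-1)\}\le e^{1.3\lambda^2}\qquad\text{for }\lambda^2\le m.
$$
In particular, $\mathbb E\exp(\sqrt{L_R}\,|S|)\le2e^{1.3L_R}$ for all $\xi$ and $\psi$.

Now average over a uniform phase $\psi$ and over $\xi$ with probability density $1/(2\sqrt{\omega_R\xi})$ on $(0,\omega_R]$. The average of $|\operatorname{Re}(e^{\mathrm i\psi}z)|$ is $2|z|/\pi$. So (7) and Jensen's inequality give
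$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big\{\frac{2\sqrt{sL_R}}{\pi B}\|\hat\varphi_R-\varphi_{G_R}\|_R\Big\}\Big]\le2e^{1.3L_R}.
$$
The lemma follows from Markov's inequality, because $8t/\pi-1.3\ge t$ for $t\ge1$. ∎

### A.2 Proof of Theorem 2

Since $L_R\ge\log2$, we have $\sum_R2e^{-tL_R}\le\alpha2^{1-t}$. We work on $\mathcal E$, outside all the exceptional events of Lemma 2. There, every $\nu$ that is feasible in (5) satisfies $\|\varphi_\nu-\varphi_{G_R}\|_R\le8tB\sqrt{L_R/|R|}$.

(a) We have $\nu(\{0\})\le\int K\,d\nu$ and
$$
\Big|\int K\,d(\nu-G_R)\Big|\le2\|\kappa\|_\infty\int_0^b|\varphi_\nu-\varphi_{G_R}|\le4\|\kappa\|_\infty\,b\,e^{b^2/2}\sqrt{b\,\omega_R}\ \|\varphi_\nu-\varphi_{G_R}\|_R.
$$

(b) As in Jin (2008), take $K(u)=\sin^2(bu/2)/(bu/2)^2$, for which $\|\kappa\|_\infty=1/b$. Put $b=\varepsilon\omega_R$. Null variables have $K(\theta_j)=1$, and $K(u)\le\min\{1,4/(bu)^2\}$ for all $u$. The last term in (a) is at most $32tB\sqrt\varepsilon$, because
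$$\omega_R^2e^{b^2}\le\omega_R^2e^{\omega_R^2/2}\le e^{\omega_R^2}-1=|R|/L_R.$$

(c) Fix a smooth even probability density $g$ supported in $[-1/2,1/2]$. Take $K(u)=Q(u/\tau)^2\varphi_g(u)^2$, so that $K(u)\le Q(u/\tau)^2$. This is a kernel of bandwidth one with $\kappa=Q(\mathrm i\tau^{-1}\partial_\xi)^2(g*g)$. Hence $\|\kappa\|_\infty\le C_Q(1+\tau^{-2d})$, and (a) applies. ∎

## B Proofs for Section 4.1

### B.1 Proof of Theorem 3(a)

Fix a small $\eta>0$ and a large $B$. Let $Z_j=(1-\eta)X_j\max\{-B,\min(Y,B)\}$. A null $X_j$ is independent of $Y$, and $|v^\top Z|\le B|v^\top X|$. So $Z$ is a score with constant $B$.

For large $n$ we have $\mathbb EZ_j^2\le(1-\eta)^2(1+3\|\beta\|^2)\le1-\eta$, and $Z_j^2\le B^2X_j^2$. Bernstein's inequality and a union bound give $\mathbb P(\mathcal E)\to1$.

By Stein's identity, $\theta_j=(1-\eta)\sqrt m\,\beta_j\,\mathbb P(|Y|<B)$. Hence, for $B$ and $n$ large, the non-nulls of a $\mu$-separated set have $|\theta_j|\ge\tau:=(1-2\eta)\mu$.

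Put $c_1=(1-3\eta)c-\eta>0$ and
$$
K_*(u)=\frac{\cos^2\big(\frac{c_1}2\sqrt{u^2-1}\big)}{\cosh^2(c_1/2)}\cdot\frac{\sin^2(\eta u/2)}{(\eta u/2)^2}.
$$
The first factor is the square of the extremal function of van der Maas (1954). The function $K_*$ is entire of exponential type $c_1+\eta$. On the real line it is non-negative, bounded and integrable, with $K_*(0)=1$. By the Paley–Wiener theorem it is a kernel of bandwidth $(1-3\eta)c$. Moreover, $K_*(u)\le\cosh^{-2}(c_1/2)$ for $|u|\ge1$.

Apply Theorem 2(a) to $K(u)=K_*(u/\tau)$. Its bandwidth satisfies $b/\omega\to(1-3\eta)/(1-2\eta)<1$, and $\|\kappa\|_\infty b$ is constant. For $t=\omega$ the error term is $O(\omega^2e^{(b^2-\omega^2)/2})=o(1)$. Therefore
$$
\overline{\mathrm{FDP}}^{\,\mathrm{KD}}(R)\le\mathrm{FDP}(R)+\{1-\mathrm{FDP}(R)\}\cosh^{-2}(c_1/2)+o(1).
$$
Choosing $\eta$ small enough completes the proof. ∎

### B.2 Proof of Theorem 3(b)

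We use a Fourier version of moment matching (Lepski et al., 1999; Wu and Yang, 2019), followed by a covering argument in the spirit of Wyner (1975).

**Step 1: Reduce to a Gaussian vector.** Let $n_1=(\sqrt n+2\sqrt p)^2$, so that $n_1/n\to1$. Given $z\sim N(u,I_p)$, draw $\mathbf X$. With probability at least $1-e^{-p/2}$ we have $\|\mathbf X\|^2\le n_1$, and we may then set
$$\mathbf Y=\mathbf Xz/\sqrt{n_1}+N(0,I-\mathbf X\mathbf X^\top/n_1).$$
This reproduces model (3) with $\beta=u/\sqrt{n_1}$. Otherwise we return the trivial bound.

It therefore suffices to treat randomized bounds based on $z$, with separation $\mu\sqrt{n_1/n}$. We again call this number $\mu$. It still satisfies $\mu\omega\to c$, and in particular $\mu\to0$.

**Step 2: An interpolation formula.** Fix $c_1>c$ and let $x_k=\sqrt{1+\pi^2k^2/c_1^2}$. We claim that
$$
1=\frac{\sinh c_1}{c_1}\sum_{k\in\mathbb Z}\frac{(-1)^k\cos(\xi x_k)}{x_k^2}\qquad\text{for }|\xi|\le c_1. \tag{8}
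$$
The entire function $F(x)=\sqrt{x^2-1}\,\sin(c_1\sqrt{x^2-1})$ has simple zeros at $\pm x_k$ and no others. It satisfies $F(0)=-\sinh c_1$. Also, $xF'(x)$ equals $2c_1$ at $\pm1$, and equals $(-1)^kc_1x_k^2$ at $\pm x_k$ for $k\ge1$.

On the circles $|x|=\pi(l+1/2)/c_1$ with $l$ a large integer, we have $|F(x)|\ge C^{-1}|x|e^{c_1|\operatorname{Im}x|}$. So the integrals of $e^{\mathrm i\xi x}/\{xF(x)\}$ over these circles tend to zero, and the residue theorem gives (8).

Define the signed measure
$$
\sigma_0=\delta_0-\frac{\sinh c_1}{c_1}\sum_{k\in\mathbb Z}\frac{(-1)^k}{x_k^2}\cdot\frac{\delta_{\mu x_k}+\delta_{-\mu x_k}}2.
$$
By (8), its Fourier transform vanishes on $[-c_1/\mu,c_1/\mu]$. Since $\sum_kx_k^{-2}=c_1\coth c_1$, its positive and negative parts both have mass $(1+\cosh c_1)/2=\cosh^2(c_1/2)$.

**Step 3: Two priors.** Fix a small $\eta>0$ with $(1+\eta)c<c_1$. Let $v=1/(1+\eta)$ and $\sigma(du)=e^{-\eta u^2/2}\sigma_0(du)$. Completing the square gives
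$$
(\sigma*\phi)(z)=\sqrt v\,e^{-\eta vz^2/2}\,(\sigma_0*\phi_v)(vz).
$$
Eventually $c_1/\mu\ge(1+\eta)\omega$. By Fourier inversion we then have $\|\sigma_0*\phi_v\|_\infty\le C\Delta$, where $\Delta=e^{-(1+\eta)\omega^2/2}$.

Let $H$ be the law $N(0,1/\eta)$ conditioned on $|u|\ge1$. Then
$$(H*\phi)(z)\ge\phi_{1+1/\eta}(z)\,\mathbb P(|N(vz,v)|\ge1)\ge C^{-1}e^{-\eta vz^2/2},$$
so $|\sigma*\phi|\le C\Delta\,(H*\phi)$.

Let $a_\pm$ be the masses of the positive and negative parts $\sigma^\pm$. We have $1\le a_+\le\cosh^2(c_1/2)$, and integrating the last inequality gives $|a_+-a_-|\le C\Delta$. Set
$$
G_0=(1-\eta)\sigma^+/a_++\eta H,\qquad G_1=(1-\eta)\sigma^-/a_-+\eta H.
$$
Both priors have bounded second moments. The prior $G_1$ is supported on $\{|u|\ge\mu\}$, while $G_0(\{0\})\ge(1-\eta)\cosh^{-2}(c_1/2)$. Finally,
$$G_0-G_1=(1-\eta)\big\{\sigma/a_-+(1-a_+/a_-)\,\sigma^+/a_+\big\}.$$
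Hence the likelihood ratio $\ell=(G_1*\phi)/(G_0*\phi)$ satisfies $\|\ell-1\|_\infty\le C\Delta$. Its variance $\chi^2$ under $G_0*\phi$ is at most $C\Delta^2=o(L/s)$.

**Step 4: Hide a set in the family.** We define two laws for $(R,u,z)$.

- Under $\mathbb P_1$, the set $R$ is drawn uniformly from a list $R_1,\dots,R_M$. The $u_j$ are independent, with law $G_1$ on $R$ and $G_0$ elsewhere, and $z\sim N(u,I)$.
- Under $\mathbb P_0$, all $u_j$ are independent with law $G_0$, and $z\sim N(u,I)$. The set $R$ is then drawn from $\mathbb P_1(R\in\cdot\mid z)$.

The likelihood ratio between the two laws of $(R,z)$ is $\Lambda=M^{-1}\sum_k\prod_{j\in R_k}\ell(z_j)$, and
$$\mathbb E_0\Lambda^2=M^{-2}\sum_{k,l}(1+\chi^2)^{|R_k\cap R_l|}.$$
Choose the $R_k$ independently and uniformly among the sets of size $s$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial (Hoeffding, 1963). So some list satisfies
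$$
\mathbb E_0\Lambda^2-1\le\frac{e^{s\chi^2}-1}M+\big(e^{s^2\chi^2/p}-1\big).
$$
Both terms tend to zero, because $s\chi^2=o(L)$, $M=\alpha e^L/2$ and $p\ge sL$. Let $\mathcal F$ consist of the sets in this list. The two laws of $(R,z)$ are then within $o(1)$ in total variation.

Under $\mathbb P_0$ and given $(R,z)$, the events $\{u_j=0\}$ are independent, with probabilities $q(z_j)$, where $q=G_0(\{0\})\,\phi/(G_0*\phi)$. Under $\mathbb P_1$ and given $R$, the variables $q(z_j)$, $j\in R$, are independent, lie in $[0,1]$, and have mean at least $(1-C\Delta)G_0(\{0\})$.

Their average is thus at least $G_0(\{0\})-o_P(1)$ under $\mathbb P_1$, and hence under $\mathbb P_0$. It follows that $\mathrm{FDP}(R)\ge G_0(\{0\})-o_P(1)$ under $\mathbb P_0$.

Guarantee (1) is simultaneous, so it applies to this data-dependent $R$. Therefore
$$\overline{\mathrm{FDP}}(R)\ge(1-\eta)\cosh^{-2}(c_1/2)-\eta$$
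with probability at least $1-\alpha-o(1)$ under $\mathbb P_0$, and hence under $\mathbb P_1$.

Under $\mathbb P_1$, the set $R$ is $\mu$-separated and contains no nulls. Also $\mathbb E_1\|\beta\|^2=O(p/n)$, so $\beta\in\mathcal B$ with probability tending to one. Some fixed pair $(R,\beta)$ therefore has the required property, once $c_1$ is close enough to $c$ and $\eta$ is small enough. ∎

### B.3 Proof of Proposition 1

We again use Step 1 above. Since $\omega$ and $\mu\omega$ are bounded, we have $L\ge s/C$ and $\mu^2\le CL/s$. In particular $M\to\infty$.

Let $k=\lceil\varepsilon s\rceil$. Form $M$ sets from a common core of size $s-k$ and $M$ disjoint blocks of size $k$, so that $p=s-k+Mk$. Under $\mathbb P_0$, let $u_j=\mu$ on the core and $u_j=0$ elsewhere. Under $\mathbb P_1$, also set $u_j=\mu$ on one uniformly chosen block. Take $n$ so large that $p=o(n)$ and all the resulting $\beta$ lie in $\mathcal B$.

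The chi-square divergence between the two laws of $z$ is $(e^{k\mu^2}-1)/M$. For small $\varepsilon$ this is at most $e^{L/2}/M$, which tends to zero. Under $\mathbb P_0$, all $M$ bounds are at least $\varepsilon$ with probability at least $1-\alpha$. The same then holds under $\mathbb P_1$ up to $o(1)$, although the chosen set contains no nulls. ∎

## C Proof of Theorem 4

### C.1 The upper bound

Condition on $\beta$. Since $\operatorname{Var}Y$ is bounded, (4) gives $\theta_j/\tau=U_j+O(1/p)$, where
$$\tau=\frac{\sqrt m}{\pi\sqrt{2C_0\,p\operatorname{Var}Y}}\asymp p^{(\gamma-1)/2}.$$
Apply Theorem 2(c) with $t=\log p$ and a polynomial $Q$ attaining $\lambda_d(\Pi)$. The first term converges to $\lambda_d(\Pi)$ by the law of large numbers. The second is at most $p^{d(1-\gamma)-1/2+o(1)}$, which tends to zero. ∎

### C.2 The lower bound

Put $k=2d+2$. We may assume $\lambda_d(\Pi)>0$, and we fix $0\le a<\lambda_d(\Pi)$.

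**Step 1: A prior with a large atom.** There is a compactly supported probability measure $\Pi'$ with $\Pi'(\{0\})\ge a$ that has the same moments as $\Pi$ up to order $k-1$. This is classical (Akhiezer, 1965), and we recall the argument.

If $\Pi$ has at most $d$ support points, then $\lambda_d(\Pi)=\Pi(\{0\})$ and we take $\Pi'=\Pi$. Otherwise, let $\mathcal L(f)=\int f\,d\Pi-af(0)$. Then $\langle P,Q\rangle=\mathcal L(PQ)$ is an inner product on the polynomials of degree at most $d$.

Define a symmetric operator $J$ on this space by $\langle JP,Q\rangle=\mathcal L(uPQ)$. We have $J^l1=u^l$ for $l\le d$. So the spectral measure $\rho$ of $J$ at the vector $1$ satisfies $\int u^l\,d\rho=\mathcal L(u^l)$ for $l\le2d+1$. Take $\Pi'=\rho+a\delta_0$.

**Step 2: Smooth the priors.** Let $A=\mathbf X/\sqrt p$, with columns $A_j$. Condition on a design with $\|A\|\le3\sqrt{C_0}$, which occurs with probability tending to one. Let $v=1/(36C_0)$, so that $vAA^\top\preceq I/4$.

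Then $\mathbf Y$ is distributed as $AV+\zeta/2$ plus independent Gaussian noise with covariance $\frac34I-vAA^\top$. Here $\zeta\sim N(0,I_n)$, and the $V_j$ are independent with density $q_0=\Pi*\phi_v$ under the first prior and $q_1=\Pi'*\phi_v$ under the second. It suffices to compare the two laws of $AV+\zeta/2$.

Because the moments agree, the function
$$x\mapsto\int\frac{(x-u)_+^{k-1}}{(k-1)!}\,(\Pi'-\Pi)(du)$$
is bounded and compactly supported. Let $h$ be its convolution with $\phi_v$. Then $q_1-q_0=h^{(k)}$.

Let $q_t=(1-t)q_0+tq_1$. We have $|h(x)|\le Ce^{-x^2/(2v)+C|x|}$ and $q_t(x)\ge C^{-1}e^{-x^2/(2v)-C|x|}$. Hence $\int h^2/q_t\le C$, uniformly in $t\in[0,1]$.

**Step 3: Interpolate.** For measurable $f:\mathbb R^n\to[-1,1]$, let $\bar f(y)=\mathbb Ef(y+\zeta/2)$. Bessel's inequality for Hermite polynomials gives $\|\nabla^k\bar f(y)\|_F\le2^k\sqrt{k!}$ for all $y$, in any dimension.

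Let $\mathbb E_t$ denote expectation when the $V_j$ are independent with density $q_t$. Integrating by parts $k$ times in each coordinate, and using that $k$ is even, we get
$$
\frac d{dt}\mathbb E_t\bar f(AV)=\mathbb E_t\Big\langle\nabla^k\bar f(AV),\ \sum_j\frac{h(V_j)}{q_t(V_j)}A_j^{\otimes k}\Big\rangle.
$$
By the Cauchy–Schwarz inequality, the right side is at most $C\{\sum_{j,l}(A_j^\top A_l)^k\}^{1/2}$ in absolute value. After integrating over $t$, the same expression bounds the conditional total variation distance.

Rosenthal's inequality gives $\mathbb E(A_j^\top A_l)^k\le Cp^{-k}(n^k\Sigma_{jl}^k+n^{k/2})$. Moreover, $\sum_{j,l}\Sigma_{jl}^k\le\operatorname{tr}\Sigma^2\le C_0p$, and $n^{k/2}\ge n^2\ge p$ for large $p$. Thus
$$
\mathbb E\sum_{j,l}(A_j^\top A_l)^k\le Cp^{-k}\big(pn^k+p^2n^{k/2}\big)\le Cp^{1-k(1-\gamma)}\to0.
$$

So the laws of $(\mathbf X,\mathbf Y)$ under $\Pi$ and $\Pi'$ are within $o(1)$ in total variation. Under $\Pi'$ we have $\mathrm{FDP}([p])\ge a-o_P(1)$. By (1), $\overline{\mathrm{FDP}}([p])\ge a-\varepsilon/2$ with probability at least $1-\alpha-o(1)$ under $\Pi'$, and hence under $\Pi$. Taking $a\ge\lambda_d(\Pi)-\varepsilon/2$ finishes the proof. ∎

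## D Proofs for Section 5

### D.1 Proof of Proposition 2

Let $D_j$ be the sign of the knockoff statistic $W_j$, and order the variables by decreasing $|W_j|$. Variables with $W_j=0$ are discarded and never certified.

Li et al. (2022, Section 4) show that all three bounds are closed testing procedures with local tests of the following form. The hypothesis $H_I$ is rejected if, for one of several fixed pairs $(b,z)$, at least $z$ of the first $\min(b,|I|)$ signs in $I$ are positive. Since the level is below $1/2$, each pair has $z>\min(b,|I|)/2$. A rejection therefore requires a positive partial sum of the signs in $I$.

Let $T\ge0$ be the maximum of the partial sums of all the ordered signs. Delete the $T$ indices at which the partial sum reaches a new positive record. The remaining set has no positive partial sum, so it is not rejected. Hence at most $T$ true discoveries are certified.

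Decompose the partial sums, given $|W|$, into a martingale and a predictable part. Doob's and Jensen's inequalities give
$$
\mathbb ET\le2\sqrt p+\sum_j\mathbb E\,\big|\mathbb E(D_j\mid|W|,D_{-j})\big|.
$$
Swapping column $j$ with its knockoff flips $D_j$ and fixes $(|W|,D_{-j})$. So the $j$-th term is at most the total variation distance between the law of the augmented data and its swapped version.

If $\beta_j$ is replaced by zero, the law becomes invariant under this swap. The replacement has Kullback–Leibler divergence $n\beta_j^2/2$. By the triangle and Pinsker inequalities, the $j$-th term is at most $\sqrt n|\beta_j|$. ∎

### D.2 Proof of Theorem 5

(a) Consider the reversed model $Y\sim N(0,1)$, $X\mid Y\sim N(Y\beta,I)$. It differs from model (3) only in the law of $(X^\top\beta/\|\beta\|,Y)$. With $r=\|\beta\|$, the two covariance matrices of this pair are
$$\begin{pmatrix}1&r\\r&1+r^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+r^2&r\\r&1\end{pmatrix}.$$
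The Kullback–Leibler divergence for $n$ observations is therefore $nr^4/2\le(p\mu^2)^2/(2n)$, which tends to zero.

At a cost of $o(1)$ in total variation, we may thus work in the reversed model. At the same cost we may condition on $\|\mathbf Y\|^2\le(1+\eta)n$, for a fixed $\eta>0$.

Average over $\beta$. Given $\mathbf Y$, the columns of $\mathbf X$ are then independent. Their density with respect to $N(0,I_n)$ is
$$
\ell(x)=\pi_0+(1-\pi_0)e^{-\mu^2\|\mathbf Y\|^2/(2n)}\cosh\big(\mu\,x^\top\mathbf Y/\sqrt n\big),
$$
which is at least $q:=\pi_0+(1-\pi_0)e^{-(1+\eta)\mu^2/2}$.

The data can therefore be generated as follows. Put each index in $I$ independently with probability $q$, and draw $\mathbf Y$. Draw the columns in $I$ from $N(0,I_n)$, and the other columns from the density $(\ell-q)/(1-q)$.

Given $I$, this law has a density of the form $g(\mathbf X_{-I},\mathbf Y)$. So a conditionally valid bound certifies at most $p-|I|$ true discoveries, with probability at least $1-\alpha$. The variable $p-|I|$ is binomial. Its mean tends to infinity and, by concavity, is at most $(1+\eta)(1-e^{-\mu^2/2})(1-\pi_0)p$. Taking $\eta<\varepsilon$ proves the claim.

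(b) By (4), the non-null effects equal $\pm\tau$ for some $\tau\asymp\mu$. Apply Theorem 2(c) with $Q(u)=1-u^2$ and $t=\log p$. The first term equals $\mathrm{FDP}([p])$. The second is at most $p^{4a-1/2+o(1)}$, which tends to zero. ∎
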